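# The Price of Equivariance in Robust Multivariate Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Robust estimators of multivariate regression are usually required to be regression and affine equivariant, and they are often read off a robust scatter matrix of all the variables. We determine what these two principles cost for a single slope coefficient. The data are $n$ Gaussian observations on $p$ predictors and $q$ responses, of which up to $m\ge1$ are replaced arbitrarily. The bound $m$ is known, and $m+p+q$ is at most a small constant times $n$. Put $L=\log(e+n(p+q)/m^2)$ and $\Lambda_k=k+m\min(k,L)$. Up to absolute constants, the smallest worst-case standardized mean squared error of a coefficient is $1/n+m^2/n^2$ without equivariance, and $1/n+\Lambda_p\Lambda_q/n^2$ with it. It is $1/n+\Lambda_{p+q}^2/n^2$ for slopes derived from an affine equivariant joint scatter matrix that stays well conditioned under contamination. In particular, one outlier denies the root-$n$ rate to every equivariant estimator when $pq/n\to\infty$. The estimators that attain the three rates are explicit but not fast to compute.

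**Key words:** Affine equivariance; Information inequality; Minimax risk; Plug-in estimator; Replacement outliers.

## 1 Introduction

Let $z=(x^\top,y^\top)^\top$ consist of $p$ predictors and $q$ responses, with center $\mu$ and covariance matrix $\Sigma$, and put $d=p+q$. In the regression model $y=\mu_y+B^\top(x-\mu_x)+\varepsilon$, the slope matrix and the error covariance are

$$B=\Sigma_{xx}^{-1}\Sigma_{xy},\qquad \Sigma_\varepsilon=\Sigma_{yy}-B^\top\Sigma_{xx}B. \tag{1}$$

Inserting the empirical covariance matrix in (1) gives least squares. At Gaussian data this one fit is optimal for every coefficient, for every contrast $u^\top Bv$, and for every division of the variables into predictors and responses.

Rousseeuw, Van Aelst, Van Driessen and Agulló (2004) sought a robust method with the same structure. They argued against fitting each response separately, partly because the result is not affine equivariant in the responses. Instead they inserted the minimum covariance determinant (MCD) estimator in (1), which serves all divisions of the variables at once, and then reweighted. They compared the methods by the simulated bias and mean squared error of the coefficients after some observations were replaced. This leaves open whether equivariance, or the use of one joint scatter matrix, forces any loss. The next example suggests that it does.

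**Example 1.** Take standard Gaussian data with $n=10000$ and $p=q=500$. Rotate the predictor vector of one observation onto the first coordinate axis, and do the same with its response vector. The first least squares coefficient moves by about $\sqrt{pq}/n=0.05$, or five standard errors. The outlier is obvious in a plot of the first response against the first predictor, where it lies about 22 standard deviations out on both axes. An equivariant method cannot favor that plot. After random rotations of the $x$-space and the $y$-space, the contaminated sample has exactly the distribution of a clean one.

We determine the size of this loss, including logarithmic factors, for Gaussian data with $m$ outliers and $m+d$ at most a small constant times $n$. Section 2 defines the criterion and reviews earlier work. Section 3 constructs the estimators, and Section 4 states the matching lower and upper bounds. Section 5 returns to the example and Section 6 concludes. The proofs are in the Appendix.

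## 2 Worst-case mean squared error

Let $Z$ be a sample of size $n$ from $N(\mu,\Sigma)$, with $\Sigma$ positive definite. Let $Z'$ range over all samples that differ from $Z$ in at most $m\ge1$ observations. For a Borel estimator $T$ of $B$ and nonzero $u\in\mathbb R^p$, $v\in\mathbb R^q$, define

$$\mathrm{MSE}(T;u,v)=\sup_{\mu,\Sigma}\frac{E\sup_{Z'}\big(u^\top(T(Z')-B)v\big)^2}{(u^\top\Sigma_{xx}^{-1}u)(v^\top\Sigma_\varepsilon v)} .$$

Coordinate vectors $u$ and $v$ give the mean squared error of a *coefficient*.

We call $T$ *equivariant* if the transformation $(x,y)\mapsto(A_1x+a_1,\;A_2^\top y+A_3^\top x+a_2)$, with $A_1$ and $A_2$ nonsingular, changes $T$ into $A_1^{-\top}(TA_2+A_3)$. This combines the regression, $x$-affine and $y$-affine equivariance of Rousseeuw et al. (2004). It is required only on an invariant set of samples that almost surely contains every $Z'$. For equivariant $T$, the MSE does not depend on $(u,v)$.

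We call $T$ a *stable plug-in estimator* if $T=\hat\Sigma_{xx}^{-1}\hat\Sigma_{xy}$, where $\hat\Sigma$ is a positive definite, affine equivariant scatter estimator such that, at standard Gaussian data,

$$P\big(\sup\nolimits_{Z'}\operatorname{cond}\hat\Sigma(Z')>10\big)\le n^{-4}. \tag{2}$$

Here cond is the ratio of the extreme eigenvalues, and any larger constant could replace 10. Condition (2) asks that the scatter estimator itself resist the outliers.

Robust plug-in regression goes back to Maronna and Morgenthaler (1986). Nordhausen and Tyler (2015) showed that it can be inconsistent at skewed distributions. Other equivariant methods include multivariate least trimmed squares (Agulló et al. 2008) and MM-estimators (Kudraszow and Maronna 2011).

Minimax results exist for the matrix as a whole. For spherical errors and a fraction $\epsilon$ of contamination, Gao (2020) found the rate $pq/n+\epsilon^2$ for the sum of the squared errors, and showed that joint estimation is needed to attain it. That criterion does not reveal how much of the error can be placed on one coefficient.

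It is also known that the gross-error sensitivity of locally linear estimators grows with the dimension (Hampel et al. 1986, He and Simpson 1993). Chen and Cherapanamjeri (2023) found a cost of affine equivariance for estimating a mean under second moment assumptions, using discrete distributions.

The closest work is that of Iverson et al. (2026). They showed that replacing $m$ points can move any accurate estimator of a $d$-variate Gaussian mean by order $(m+\sqrt{md})/n$ in Euclidean norm. A result of Chen et al. (2026) matches this up to logarithms. Their term $\sqrt{md}/n$ comes from resampling, which moves the estimate without making it less accurate. Our bounds concern the error in a direction fixed in advance. Whether one estimate can serve many functionals at once was studied for nonparametric models by Bickel and Ritov (2003).

## 3 Winsorized multivariate regression

We first replace the data by the differences $(z_{2i}-z_{2i-1})/\sqrt2$. This removes $\mu$, leaves at most $m$ outliers, and changes the rates only by constant factors. In this section and in the proofs of the upper bounds, $z_1,\dots,z_n$ denote these differences. Put

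$$L=\log(e+nd/m^2),\qquad \Lambda_k=k+m\min(k,L),\qquad b(k)=K\sqrt{L+k/m},$$

and let $\psi_b(t)=\max(-b,\min(t,b))$. Here $K$ is a large absolute constant, and $\eta$ below is a small one.

### 3.1 Initial scatter

For an index set $J$ let $S_J=n^{-1}\sum_{i\in J}z_iz_i^\top$. Like the MCD, we select a subset. Among the sets $H$ of size $n-m$, take the first that minimizes

$$\kappa(H)=\max\{\lambda_{\max}(S_J^{-1}S_H):J\subset H,\ |J|=n-2m\},$$

where $\kappa(H)=\infty$ if some $S_J$ is singular. Put $V=S_H$. Let $B_V$ and $V_\varepsilon$ be the result of inserting $V$ in (1).

### 3.2 Residual scale and scatter

For $v\ne0$ put

$$f_v(\theta)=\min_\beta\sum_i\min\{\theta(v^\top y_i-\beta^\top x_i)^2,1\}.$$

Let $\theta_0=\eta/5$, and let $\bar f$ be the expectation of $f_v(\theta_0)$ at standard Gaussian data with $|v|=1$. Define

$$s(v)^2=\theta_0/\sup\{\theta:f_v(\theta)\le\bar f\}.$$

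This is an S-scale (Rousseeuw and Yohai 1984), calibrated for the given sample size and dimension. We combine the scales into the matrix

$$W=\tfrac12E_v\big[s(v)^2(V_\varepsilon vv^\top V_\varepsilon-V_\varepsilon)\big],\qquad v\sim N(0,V_\varepsilon^{-1}). \tag{3}$$

If $s(v)^2=v^\top Av$ with $A$ symmetric, then (3) returns $A$. We replace $W$ by $V_\varepsilon$ unless $V_\varepsilon/2\le W\le2V_\varepsilon$.

The construction applies to any block of variables given any disjoint block, using the corresponding Schur complement in $V$. Applied to $x$ with no regressors, it gives a matrix $W_x$. Applied to predictor $j$ and response $k$ given the other predictors, it gives a $2\times2$ matrix $W$. The ratio $W_{12}/W_{11}$ is the *coefficientwise estimator* of $B_{jk}$.

### 3.3 Winsorizing the regression

For weights $w_i$ and cutoffs $b_x,b_y$ put

$$G(u,v,B)=\frac1n\sum_i\psi_{b_x}(w_iu^\top x_i)\,\psi_{b_y}\big(v^\top(y_i-B^\top x_i)\big).$$

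We minimize over $B$ the quantity

$$\sup\{|G(u,v,B)|:u^\top V_{xx}u=1,\ s(v)=1\}, \tag{4}$$

and take the centroid $\hat B$ of the convex hull of the minimizers. As a safeguard, we use $B_V$ instead if $\hat B$ is undefined or if $V_{xx}^{1/2}(\hat B-B_V)V_\varepsilon^{-1/2}$ has operator norm above 10. The tuning has three cases.

**Case A:** $p$ and $q$ are both at least $L/20$, or both below it. Use $w_i=1$, $b_x=b(p)$ and $b_y=b(q)$.

**Case B:** $p<L/20\le q$. Use $w_i=\min\{1,K\sqrt p\,(x_i^\top W_x^{-1}x_i)^{-1/2}\}$, $b_x=\infty$ and $b_y=b(q)$.

**Case C:** $q<L/20\le p$. For each $v$, apply the method to the single response $v^\top y$, with the corresponding marginal of $V$ and with $w_i=1$, $b_x=b(p)$ and $b_y=K$. Call the result $\hat\beta(v)$, and put

$$\hat B=E_v[\hat\beta(v)v^\top]\,W,\qquad v\sim N(0,W^{-1}). \tag{5}$$

We call $\hat B$ the *Winsorized regression estimator*. The form (4) follows the projection estimators of Maronna and Yohai (1993). Truncation in every direction was used for means by Lugosi and Mendelson (2021).

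### 3.4 Winsorizing the joint scatter

Put $G_z(u,v)=n^{-1}\sum_i\psi_{b(d)}(u^\top z_i)\psi_{b(d)}(v^\top z_i)$. In the spirit of Maronna et al. (1992), we minimize over $V/2\le\Sigma\le2V$ the continuous function

$$\max\{|G_z(u,v)|:u^\top Vu=v^\top Vv=1,\ u^\top\Sigma v=0\}. \tag{6}$$

The *Winsorized scatter estimator* is the centroid of the convex hull of the minimizers. The sets of minimizers in (4) and (6) form semialgebraic families, so all our estimators are Borel.

## 4 Equivariance and robustness properties

There are absolute constants $c_0,c,C>0$ for which the following theorems hold in the Gaussian model of Section 2, whenever

$$m\ge1\quad\text{and}\quad m+p+q\le c_0n. \tag{7}$$

The estimators may depend on $m$.

**Theorem 1.** *Assume (7).*

*(a) Every estimator $T$ satisfies*

$$\sup_{u,v}\mathrm{MSE}(T;u,v)\ge c\Big(\frac1n+\frac{\Lambda_p\Lambda_q}{n^2}\Big).$$

*The left side is also at least $pq/n^2$, for all $n,p,q$ and $m\ge1$. If $T$ is equivariant, both bounds hold for each coefficient.*

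*(b) The Winsorized regression estimator is equivariant, and its MSE is at most $C(1/n+\Lambda_p\Lambda_q/n^2)$ for all $u,v$.*

Since part (a) covers all estimators, equivariance costs as much as asking one matrix to serve all contrasts. Asking one matrix to serve all divisions of the variables can cost more.

**Theorem 2.** *Assume (7).*

*(a) Each coefficient of a stable plug-in estimator has MSE at least $c(1/n+\Lambda_{p+q}^2/n^2)$.*

*(b) The Winsorized scatter estimator yields a stable plug-in estimator with MSE at most $C(1/n+\Lambda_{p+q}^2/n^2)$, for every division of the variables.*

Neither loss is inherent in estimating a coefficient.

**Theorem 3.** *Assume (7).*

*(a) Each coefficient of any estimator has MSE at least $c(1/n+m^2/n^2)$.*

*(b) Each coefficient of the coefficientwise estimator has MSE at most $C(1/n+m^2/n^2)$.*

## 5 Examples

Table 1 evaluates the theorems for three amounts of contamination. Its second row is Theorem 1 with $q=1$.

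| Class of estimators | $m=1$ | $m=\lceil\sqrt n\rceil$, $d\le\sqrt n$ | $m\ge\sqrt{nd}$ |
|---|---|---|---|
| Unrestricted | $1$ | $1$ | $m^2/n$ |
| Equivariant, one response at a time | $1$ | $\log(p+1)$ | $m^2/n$ |
| Equivariant | $1+pq/n$ | $\min(p,\log d)\min(q,\log d)$ | $m^2/n$ |
| Stable plug-in | $1+d^2/n$ | $\log^2d$ | $m^2/n$ |

Table 1: Order of the smallest possible $n\cdot\mathrm{MSE}$ of a coefficient under (7).

**Example 1 (continued).** By the bound $pq/n^2$, every equivariant estimator has a worst-case root mean squared error of at least 0.05. No choice of initial estimator or reweighting scheme avoids this. When $p$ and $q$ are proportional to $n$, the bound does not even tend to zero, although under (7) the coefficientwise estimator keeps the root-$n$ rate with $\sqrt n$ outliers.

**Example 2.** Take one predictor, $q=\lfloor n^{3/4}\rfloor$ responses and one outlier. The Winsorized regression estimator has a root mean squared error of order $n^{-1/2}$. The best stable plug-in estimator only reaches $n^{-1/4}$.

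**Example 3.** Take $p=q\le\sqrt n/2$ and $m=\lceil\sqrt n\rceil$, as in the theory of shrinking neighborhoods. Extrapolating the effect of one outlier linearly, as an influence function does, would give $n\cdot\mathrm{MSE}$ of order at least $p^2$. The optimal equivariant value has order $\log^2(2p)$. This is much smaller, but it is still unbounded in $p$.

## 6 Conclusions

For Gaussian data under (7), the best worst-case accuracy of a coefficient depends on the structure imposed on the estimator. The three rates agree when $m\ge\sqrt{nd}$, and they can differ by powers of $n$ when there are fewer outliers. This does not contradict Rousseeuw et al. (2004) or Gao (2020), whose comparisons favor joint estimation after averaging over the coefficients.

Our constants are not optimized, and we make no claim of a high breakdown value. The estimators need a bound on the number of outliers and involve an exhaustive search. We do not know whether the rates can be attained in polynomial time, or whether condition (2) can be dropped from Theorem 2(a).

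## Appendix

The constants $c$ and $C$, and those implied by $\lesssim$ and $\asymp$, are absolute. We choose $\eta$ first, then $K$, and $c_0$ last. By (7), $n$ is large. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\|\cdot\|_j$ for the $L^j$ norm. With $\ell=\log(en/m)$,

$$L\le2\ell,\qquad \ell\le2L\ \text{ if }d\ge m,\qquad mL\lesssim\sqrt n\ \text{ if }d\le L. \tag{8}$$

The last bound holds because then $L\ge2$ and $m^2\le2nLe^{-L}$. We use two known results.

**(F1)** Consider an $N\times k$ standard Gaussian matrix. With probability at least $1-2e^{-t^2/2}$, its singular values lie in $[\sqrt N-\sqrt k-t,\sqrt N+\sqrt k+t]$ (Davidson and Szarek 2001). If $N\ge k\ge2$, the smallest is below $t$ with probability at most $(e\sqrt N\,t/(N-k+1))^{N-k+1}$ (Halko et al. 2011, Proposition A.3).

**(F2)** Suppose that a function of $n$ independent rows changes by at most 1 when one row is changed. Then it exceeds its mean by $t$ with probability at most $e^{-2t^2/n}$ (McDiarmid 1989). Consequently, if two events are at Hamming distance at least $k$, the product of their probabilities is at most $e^{-k^2/n}$.

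The lower bounds rest on the following robust form of the information inequality.

**Lemma 1.** *Let $X$ ($n\times p$) and $Y$ ($n\times q$) be independent standard Gaussian matrices, and let $F=F(X,Y)$ be a Borel $p\times q$ matrix. Let $M_k(u,v;X,Y)$ be the supremum of $|u^\top Fv|$ over all changes of at most $k$ rows. Suppose that $EM_m^2\le\rho^2$ for all unit vectors $u,v$, and put $\Delta=E\operatorname{tr}(F^\top X^\top Y)$. Then $|\Delta|\le n\sqrt{pq}\,\rho$. If (7) holds and $m^2\le nd$, then*

$$|\Delta|\lesssim\frac{npq\,\rho}{\sqrt{n+\Lambda_p\Lambda_q}}. \tag{9}$$

**Proof of Lemma 1.** The expression under the root is the sum of the five terms

$$n,\quad pq,\quad pm\min(q,L),\quad qm\min(p,L),\quad m^2\min(p,L)\min(q,L).$$

It suffices to prove (9) with each term in place of the sum.

*Step 1: the first two terms.* We have $E\|F\|_F^2\le pq\rho^2$ and $E\|X^\top Y\|_F^2=npq$, so $|\Delta|\le pq\sqrt n\,\rho$.

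Given row $i$, the sample is a one-row change of a clean sample in which row $i$ is drawn afresh. Hence $E|x_i^\top Fy_i|\le\rho\,E|x_i||y_i|\le\sqrt{pq}\,\rho$. Summing over $i$ gives $|\Delta|\le n\sqrt{pq}\,\rho$.

*Step 2: an identity.* Let $0<\gamma\le1/2$ and $q_\gamma=\min(q,\log(1/\gamma))$. Let $v$ be uniform on the unit sphere of $\mathbb R^q$ and independent of the data. Writing $v$ as a normalized Gaussian vector gives

$$P\big(v_1^2\ge t^2/(5q)\big)\ge\tfrac34P\big(|N(0,1)|\ge t\big)\quad\text{for }t^2\le q.$$

So, for small $c$, the event $(v^\top y_i)^2\ge c\,q_\gamma|y_i|^2/q$ has probability at least $\gamma$. Thin these events independently to obtain indicators $I_i$ with $P(I_i=1)=\gamma$, and put

$$\sigma_i=I_i\operatorname{sign}(v^\top y_i)\,|y_i|/\sqrt q .$$

The $\sigma_i$ are i.i.d., and $I_i$ is independent of $|y_i|$. Thus $E|\sigma_i|\le\gamma$, $E\sigma_i^2=\gamma$ and $E\sigma_i^4\le3\gamma$. Rotational symmetry gives $E[\sigma_iv\mid X,Y]=c_\gamma y_i$, with a constant $c_\gamma\ge c\gamma\sqrt{q_\gamma}/q$. Therefore $J:=E[\sigma^\top XFv]$ equals $c_\gamma\Delta$, and

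$$|\Delta|\lesssim\frac{q\,|J|}{\gamma\sqrt{q_\gamma}}. \tag{10}$$

*Step 3: the third and fourth terms.* Take $\gamma=m/n$ and let $N=\sum I_i$. If $N\le m$, put $\sigma'=\sigma$. Otherwise keep $m$ randomly chosen nonzero entries of $\sigma$, multiply them by $N/m$, and set the rest to zero. The conditional mean of $\sigma'$ is $\sigma$, and $E|\sigma'|^2\le EN+EN^2/m\le3m$.

Let $u$ be the direction of $X^\top\sigma'$, taken independent and uniform if $\sigma'=0$. Let $X^0$ be $X$ with the rows in the support of $\sigma'$ drawn afresh. Then $(X^0,Y)$ is a clean sample independent of $(u,v)$, and it differs from $(X,Y)$ in at most $m$ rows. Hence

$$|J|\le\big\||X^\top\sigma'|\big\|_2\,\|M_m(u,v;X^0,Y)\|_2\le\sqrt{3mp}\,\rho .$$

With (8) and (10), this settles the third term. Exchanging $X$ and $Y$ settles the fourth.

*Step 4: reductions for the last term.* By symmetry let $p\ge q$, and put $a=m/\sqrt{np}\le\sqrt2$. Decreasing $m$ by a constant factor weakens (9) by at most a constant factor. We may therefore assume that $a$ is below any given absolute constant. Then $L\asymp\log(1/a)$.

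We may also assume $p\le mL$ and $\sqrt n\le mL$, since otherwise the last term is at most the third or the first. These assumptions give $m/n\le a^2L$ and $p\ge(aL)^{-2}\ge1/a$. So $p$ is large and $m\ge p/L\ge\sqrt p$.

Take $\gamma=a^{1/10}$ in Step 2, and put

$$A=\sqrt{2\log(1/\gamma)},\qquad\lambda=\frac{mA}{64n\gamma\sqrt p},\qquad\tau=\lambda|\sigma|.$$

Then $A^2\asymp L$ and $\lambda\sqrt p\le1$. By (10), it suffices to prove

$$\lambda|J|\lesssim\sqrt p\,\rho. \tag{11}$$

Let $\mathcal A$ be the event that $\sum|\sigma_i|\le2n\gamma$ and $|\sigma|^2\le2n\gamma$. Chebyshev's inequality gives $P(\mathcal A^c)\le4/(n\gamma)$. Since $|\sigma|^2$ has mean $n\gamma$ and variance at most $3n\gamma$, it follows that $E[|\sigma|^21_{\mathcal A^c}]\le8$. Also $E|Fv|^2\le p\rho^2$. So $\mathcal A^c$ contributes at most $3\lambda p\rho\le3\sqrt p\,\rho$ to $\lambda|J|$. On $\mathcal A$ we have

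$$\tau^2\le a^{1.8},\qquad\tau^2p\le a^{1.8}m. \tag{12}$$

*Step 5: the contamination.* In Steps 5–7 we condition on $(v,Y,\sigma)$ in $\mathcal A$. Let $E_0$ denote expectation over a standard Gaussian $X$. Put $f(X)=F(X,Y)v$ and $\nu^2=E_0|f|^2$.

Let $\phi$ be the standard normal density. Put $h(s)=s$ for $|s|\le A$ and $h(s)=-A'\operatorname{sign}(s)$ otherwise, with $A'$ chosen so that $\int sh(s)\phi(s)\,ds=0$. Since $A'\le1/(2\phi(A))$,

$$|h|\le2/\gamma,\qquad\int|h(s)-s|\phi(s)\,ds\le2/A .$$

Take independent standard Gaussian $X^0$ and $g\in\mathbb R^p$, and put

$$\omega=g/|g|,\qquad X^1=X^0+\lambda\sigma g^\top,\qquad U=g-\lambda X^{0\top}\sigma .$$

The jointly Gaussian $U$ and $X^1$ are uncorrelated, hence independent. Given $g$, row $i$ of $X^1$ has an $N(\delta_i,1)$ component along $\omega$, where $\delta_i=\lambda\sigma_i|g|$.

Put $\bar\delta_i=\delta_i$ if $|\delta_i|\le\gamma/2$ and $|g|\le2\sqrt p$, and $\bar\delta_i=0$ otherwise. Using independent maximal couplings, replace the component of row $i$ along $\omega$ by a variable with density $(1+\bar\delta_ih)\phi$. Call the resulting matrix $X$. The new components have mean 0 and variance 1.

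Suppose $|g|\le2\sqrt p$. Taylor's formula gives $\int|\phi(s-\delta)-(1+\delta s)\phi(s)|\,ds\le\delta^2$. So row $i$ is changed with probability at most $|\delta_i|/A+2\delta_i^2/\gamma$. This also holds when $|\delta_i|>\gamma/2$, because the probability is then at most $|\delta_i|$. By (12) and the choice of $\lambda$, these probabilities sum to at most $m/8$. Chernoff's bound shows that more than $m/2$ rows are changed with probability at most $e^{-cm}\lesssim1/p$.

*Step 6: the matrix $X$ looks clean.* This is a second moment calculation for a hidden direction, of the kind used by Diakonikolas et al. (2017). Given $g$, the density of $X$ relative to the standard Gaussian is $R_g=\prod_i(1+\bar\delta_ih(\omega^\top x_i))$. For an independent copy $g'$ and $t=\omega^\top\omega'$,

$$E_0R_gR_{g'}=\prod_i\big(1+\bar\delta_i\bar\delta_i'\,\Gamma(t)\big),\qquad\Gamma(t)=\sum_{j\ge3,\ j\text{ odd}}h_j^2t^j,$$

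where the $h_j$ are the normalized Hermite coefficients of $h$. Here $\Gamma$ is odd and $|\Gamma(t)|\le4|t|^3/\gamma^2$. The numbers $\bar\delta_i\bar\delta_i'$ are nonnegative, independent of $t$, and sum to at most $4\tau^2p$.

By (12), the even part of the product in $t$ is therefore at most $\cosh(p|t|^3/8)$. Its odd part is at most $\sinh(p|t|^3/8)$ in absolute value. The variable $t$ is symmetric, and its even moments are at most those of $N(0,1/p)$. With $R=E_gR_g$ and $\bar g=g1\{|g|\le2\sqrt p\}$, we obtain

$$E_0(R-1)^2\le p^2E[t^6e^{pt^2/8}]\lesssim\frac1p,\qquad E_0\big|E_g[\bar gR_g]\big|^2\le p^2E[t^4e^{pt^2/8}]\lesssim1. \tag{13}$$

It follows that every random variable $S$ with $|S|\le2\sqrt p$ satisfies

$$E\big[|S||f(X)|\big]\lesssim(1+\|S\|_2)\,\nu. \tag{14}$$

Indeed, on $\{R\le2\}$ we apply the Cauchy–Schwarz inequality. On $\{R>2\}$ we use $R\le2|R-1|$ and (13).

*Step 7: comparison along $U$.* The matrices $X$ and $X^0$ differ only along $\omega$, so

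$$U=g-\lambda X^\top\sigma+\xi\omega,\qquad\xi=\lambda\sigma^\top(X-X^0)\omega,\qquad E\xi^2\le4\tau^2 .$$

Let $\mathcal E$ be the event that $|g|\le2\sqrt p$, $|\xi|\le\sqrt p$, $\lambda|X^\top\sigma|\le\sqrt p$, and at most $m/2$ rows were changed. Under $E_0$ the third condition fails with probability at most $e^{-cp}$. Hence (13), Chebyshev's inequality and Step 5 give $P(\mathcal E^c)\lesssim1/p$.

We evaluate the three terms of $E[1_{\mathcal E}U^\top f]$.

- By (13), $E[\bar g^\top f]=O(\nu)$. By (14), inserting $1_{\mathcal E}$ changes this by $O(\nu)$.
- By (14), $E[1_{\mathcal E}\xi\omega^\top f]=O(\nu)$.
- Put $D=\lambda X^\top\sigma\,1\{\lambda|X^\top\sigma|\le\sqrt p\}$. By (14), (13) and the Gaussian tail, in that order, $E[1_{\mathcal E}D^\top f]$ differs by $O(\nu)$ from $E[D^\top f]$, from $E_0[D^\top f]$, and from $\lambda E_0[\sigma^\top Xf]$.

On $\mathcal E$ we have $|U|\le4\sqrt p$, and $X$ is within $m/2$ rows of $X^1$. With $u=U/|U|$, it follows that

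$$\lambda\big|E_0[\sigma^\top Xf]\big|\le C\nu+4\sqrt p\;EM_{m/2}(u,v;X^1,Y). \tag{15}$$

*Step 8: averaging over $(v,Y,\sigma)$.* We have $E\nu\le\sqrt p\,\rho$. The direction $u$ is uniform and independent of $(v,Y,\sigma,X^1)$. Given $(v,Y,\sigma)$, the law of $X^1$ differs from the standard one only in that $X^{1\top}\sigma/|\sigma|$ has covariance $(1+\tau^2)I$. On $\mathcal A$, its density ratio $R^1$ therefore satisfies

$$E_0(R^1)^4=(1+\tau^2)^{-3p/2}(1-3\tau^2)^{-p/2}\le\exp(Cpa^{3.6}).$$

For clean data and fixed $(u,v)$, the events $\{M_{m/2}>2\rho\}$ and $\{M_m\le2\rho\}$ are more than $m/2$ apart in Hamming distance. The second has probability at least $3/4$. By (F2), the first has probability at most $\frac43e^{-pa^2/4}$. For small $a$, Hölder's inequality gives

$$E\big[1_{\mathcal A}M_{m/2}(u,v;X^1,Y)\big]\le2\rho+2\rho\exp(Cpa^{3.6}-pa^2/16)\le4\rho .$$

Together with (15), this proves (11). ∎

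**Proof of Theorems 1(a) and 3(a).** Restrict to $\mu=0$, $\Sigma_{xx}=I$ and $\Sigma_\varepsilon=I$. Let $\rho^2<\infty$ be the MSE in question, and put $F_B(X,Y)=T(X,XB+Y)-B$. Give the entries of $B$ independent $N(0,t^2)$ priors. Integration by parts in $B$, as in the van Trees inequality, yields

$$E\operatorname{tr}\big(F_B^\top(X^\top Y-B/t^2)\big)=pq.$$

The term involving $B/t^2$ is at most $pq\rho/t$ in absolute value. Letting $t\to\infty$ gives $\sup_B\Delta(F_B)\ge pq$. Lemma 1 now gives $\rho^2\ge pq/n^2$, and it proves Theorem 1(a) when $m^2\le nd$.

For Theorem 3(a), the same identity with only $B_{jk}$ random gives $\rho^2\ge1/n$. Next compare $B=0$ with the matrix whose only nonzero entry is $B_{jk}=m/n$. The two laws of one row are within total variation distance $m/(2n)$. So the samples can be coupled to differ in at most $m$ rows with probability at least $1/2$. On that event the second sample is a contamination of the first, and the two worst-case errors sum to at least $m/n$. Hence $\rho\ge m/(4n)$.

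Finally, if $m^2>nd$ then $L\le2$ and $d\le m$, so $\Lambda_p,\Lambda_q\le3m$. Theorem 3(a) then gives the remaining case of Theorem 1(a). ∎

**Proof of Theorem 2(a).** Let $\rho^2$ be the MSE, which is at least $1/n$. Take standard Gaussian data and put $k=\max(p,q)+1$. If $k\le3$ or $m^2>nk$, then $\Lambda_d\lesssim m$ and Theorem 3(a) applies. Assume otherwise.

If $q\ge p$, let $Q_0$ be the Schur complement in $\hat\Sigma$ for the first predictor and all responses, given the other predictors. If $p>q$, let $Q_0$ be the inverse of the block of $\hat\Sigma$ for the first response and all predictors. In both cases $Q_0$ is $k\times k$, and $Q=kQ_0/\operatorname{tr}Q_0$ satisfies $|T_{11}|=|Q_{12}|/Q_{11}$.

We have $Q_{11}\le\operatorname{cond}\hat\Sigma$ and $|Q_{12}|\le k$. So (2) gives

$$E\sup\nolimits_{Z'}Q_{12}^2\le100\rho^2+k^2n^{-4}\lesssim\rho^2 .$$

Fix the other $d-k$ columns of the data at a value for which this bound holds conditionally. A linear map $A$ of the $k$ remaining variables changes $Q_0$ into $AQ_0A^\top$ in the first case, and into $A^{-\top}Q_0A^{-1}$ in the second. Taking $A$ orthogonal shows that the bound holds for $u^\top Qv$ whenever $u,v$ are orthonormal, and that $EQ_{jj}=1$.

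Divide the $k$ columns into blocks $X$ and $Y$ of sizes $p'=\lceil k/2\rceil$ and $q'=\lfloor k/2\rfloor$. Let $F$ be the off-diagonal block of $Q$. Since $F$ is bounded, differentiating the Gaussian density shows that $\Delta$ is the divergence of $B\mapsto EF(X,Y+XB)$ at $B=0$. In the first case, the transformation rule gives

$$\partial F_{jl}/\partial B_{jl}=Q_{jj}-2F_{jl}^2/k .$$

In the second case it gives $-Q_{p'+l,p'+l}+2F_{jl}^2/k$. Since $Q$ is positive definite with trace $k$, we have $\|F\|_F^2\le k^2/4$. Thus $|\Delta|\ge p'q'-k/2\ge p'q'/2$. Because $p'\asymp q'\asymp d$, Lemma 1 yields $\rho^2\gtrsim1/n+\Lambda_d^2/n^2$. ∎

We turn to the upper bounds. The criterion $\kappa(H)$ is affine invariant, so $V$ is affine equivariant. Each later construction commutes with the relevant transformations. For (5), this uses $E_v[vv^\top]W=I$. The equivariance claims follow, and we may take the clean rows to be $N(0,I_d)$.

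Let $\Omega$ be the event that the clean data satisfy

$$0.99I\le S_J\le1.01I\quad\text{whenever }|J|\ge(1-\eta)n .$$

For small $\eta$, (F1) and a union bound give $P(\Omega^c)\le e^{-cn}$. On $\Omega$ we also have $S_J\le0.02I$ whenever $|J|\le\eta n$.

**Lemma 2.** *Let $s_0$ be the scale $s$ computed from the clean data.*

*(i) On $\Omega$, $0.99I\le V\le1.04I$ for every $Z'$. The variable $\kappa^*=\sup_{Z'}\operatorname{cond}V$ satisfies $\|\kappa^*\|_4\le C$.*

*(ii) On $\Omega$, for all $Z'$ and unit $v$, both $s(v)$ and $s_0(v)$ lie in $[0.9,1.1]$, and $|s(v)-s_0(v)|\lesssim m/n$. Each moment of $\sqrt n\,|s_0(v)-1|1_\Omega$ is bounded by a constant.*

*(iii) For a block of $k$ variables, on $\Omega$ we have $\sup_{Z'}\|W-I\|\lesssim3^k(m/n+\zeta/\sqrt n)$, where each moment of $\zeta$ is bounded by a constant.*

**Proof of Lemma 2.** (i) For the clean data, let $\lambda_+$ be the largest eigenvalue of $S_{\{1,\dots,n\}}$. Let $\lambda_-$ be the smallest eigenvalue of any $S_J$ with $|J|=n-2m$. A set of $n-m$ unchanged rows has $\kappa\le\lambda_+/\lambda_-$, and the selected set contains $n-2m$ unchanged rows. Hence $\lambda_-I\le V\le(\lambda_+^2/\lambda_-)I$. By (F1) and a union bound over at most $2^n$ sets, $P(\lambda_-\le t)\le(Ct)^{n/4}$. The moments of $\lambda_+$ are bounded by (F1).

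(ii) Consider the clean data on $\Omega$, and let $\theta\le4\theta_0$. Taking $\beta=0$ gives $f_v(\theta)\le1.01\theta n\le\eta n$. So at most $\eta n$ terms are truncated at the minimizer, and the others sum to at least $0.99\theta n$. In particular, $0.98\theta_0n\le\bar f\le\theta_0n$.

The function $f_v$ is concave, being a minimum of concave functions. Its slope on $[0,2\theta_0]$ is therefore at least

$$\frac{f_v(4\theta_0)-f_v(2\theta_0)}{2\theta_0}\ge0.97n.$$

The root of $f_v=\bar f$ is thus within $|f_v(\theta_0)-\bar f|/(0.97n)$ of $\theta_0$. Changing one row changes $f_v$ by at most 1. So contamination moves the root by at most $m/(0.97n)$, and (F2) gives the moment bounds.

(iii) On $\Omega$, the density of $v$ in (3) is at most $2^k$ times that of $N(0,2I)$. Formula (3) returns $I$ when $s(v)=|v|$, and $s$ is homogeneous. Therefore

$$\|W-I\|\lesssim k^22^k\int|s(v)-1|\,dv,$$

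where $dv$ is the uniform distribution on the unit sphere. Now apply (ii), with $\zeta=\sqrt n\,1_\Omega\int|s_0(v)-1|\,dv$. Replacing $W$ by $V_\varepsilon$, when that happens, only reduces the error. ∎

By construction, each of our slope estimates has norm at most $Cq\kappa^*$, and each coefficientwise estimate is at most $C\kappa^*$ in absolute value. An event of probability $O(n^{-6})$ therefore contributes $O(1/n)$ to the MSE. We call such events *negligible*.

**Proof of Theorem 3(b).** Standardize the variables successively: first the other predictors, then predictor $j$, then response $k$, then the remaining responses. The standardized error becomes $W_{12}/W_{11}$ at standard Gaussian data. On $\Omega$ we have $W_{11}\ge0.49$. Apply Lemma 2(iii) to this block of two variables. ∎

The next lemma controls what Winsorizing removes from clean data. Let $w^0(x)=\min(1,K\sqrt p/|x|)$. For $\alpha,\beta\in\mathbb R^d$ write $t_1=\alpha^\top z$ and $t_2=\beta^\top z$. In cases A, B and C respectively, put

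$$g_{\alpha\beta}(z)=t_1t_2-\psi_{b_x}(t_1)\psi_{b_y}(t_2),\qquad w^0(x)\,t_1\big(t_2-\psi_{b_y}(t_2)\big),\qquad\big(t_1-\psi_{b_x}(t_1)\big)\psi_K(t_2).$$

For the scatter estimator we use the first form with $b_x=b_y=b(d)$.

**Lemma 3.** *Let $d<m$, and let $\alpha,\beta,\beta'$ range over the ball of radius 3. Then*

$$\Big\|\sup_{\alpha,\beta}\Big|\sum_i\big(g_{\alpha\beta}(z_i)-Eg_{\alpha\beta}\big)\Big|\Big\|_2\lesssim m,\qquad|Eg_{\alpha\beta}-Eg_{\alpha\beta'}|\le\tfrac14e^{-L}|\beta-\beta'| .$$

**Proof of Lemma 3.** The increment $D=g_{\alpha\beta}-g_{\alpha'\beta'}$ satisfies

$$|D|\le2|(\alpha-\alpha')^\top z||\beta^\top z|+2|\alpha'^\top z||(\beta-\beta')^\top z| .$$

It vanishes unless one of $|\alpha^\top z|,|\alpha'^\top z|,|\beta^\top z|,|\beta'^\top z|$ exceeds $K\sqrt L$. That event has probability at most $8e^{-K^2L/18}$. With $r=|\alpha-\alpha'|+|\beta-\beta'|$, the Cauchy–Schwarz inequality gives

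$$E|D|^j\le j!\,(Cr)^je^{-K^2L/36},\qquad j\ge1.$$

For large $K$, the case $j=1$ is the second claim.

By Bernstein's inequality, $|\sum_i(D(z_i)-ED)|$ exceeds $Cr(\sqrt{nte^{-L}}+t)$ with probability at most $2e^{-t}$. Chain from $g_{00}=0$ along $2^{-j}$-nets of size at most $e^{Cdj}$. This bounds the $L^2$ norm of the supremum by

$$C\sum_{j\ge1}2^{-j}\big(\sqrt{ndje^{-L}}+dj\big)\lesssim\sqrt{nde^{-L}}+d\le2m.\qquad∎$$

**Lemma 4.** *Let $\hat B$ be the estimator of case A or B, or the estimator $\hat\beta(v)$ of case C for a unit vector $v$. On $\Omega$ there is a function $B_0$ of the clean data, equivariant under orthogonal maps of the predictors and of the responses, with $E[\|B_0\|^21_\Omega]\lesssim d/n$. There is also an event $\Omega_1\subset\Omega$ with negligible complement such that*

$$n^2E\big[1_{\Omega_1}\sup\nolimits_{Z'}\|\hat B-B_0\|^2\big]\lesssim\begin{cases}(p+mL)(q+mL)&\text{in case A},\\ n+mp(q+mL)&\text{in case B},\\ m(p+mL)&\text{in case C}.\end{cases}$$

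*In case C, $\Omega_1$ does not depend on $v$.*

**Proof of Lemma 4.** We work on $\Omega$. In case C, $y$ denotes the single response.

*Step 1: monotonicity.* Let $\|B_1\|\le2$, let $u,v$ be normalized as in (4), and suppose that $(B-B_1)v=tu$ with $t\ge0$. Each summand of $G(u,v,B_1)-G(u,v,B)$ is nonnegative and nondecreasing in $t$, including those of the outliers.

By Markov's inequality, all but $m+Cn/K^2\le\eta n$ rows are unchanged and satisfy $w_i=1$, $|u^\top x_i|\le K/2$ and $|v^\top(y_i-B_1^\top x_i)|\le K/2$. For $t\le1$, each of these rows contributes $t(u^\top x_i)^2/n$. Hence

$$G(u,v,B_1)-G(u,v,B)\ge\tfrac12\min(t,1). \tag{16}$$

Let $\delta$ be the value of (4) at $B_1$. If $\delta\le1/10$, then (16) shows that every $B$ with value at most $\delta$ satisfies $\|B-B_1\|\le5\delta$. Minimizers then exist and the safeguard is inactive. If $\delta>1/10$, the safeguard gives $\|\hat B\|\le12$. In both cases,

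$$\|\hat B-B_1\|\lesssim\delta. \tag{17}$$

*Step 2: the reference fit.* In cases A and B, let $B_0=(X^\top DX)^{-1}X^\top DY$ be computed from the clean data, with $D=I$ and $D=\operatorname{diag}(w^0(x_i))$ respectively. Since $X^\top DX\ge0.99nI$, we have $\|B_0\|\le2$. Conditioning on $X$ and using (F1) gives $E[\|B_0\|^21_\Omega]\lesssim d/n$.

In case C, let $B_0$ be the Huber estimator solving $\sum x_i\psi_K((y_i-B_0^\top x_i)/s_0)=0$ on the clean data. The vector $n^{-1}\sum x_i\psi_K(y_i/s_0)$ has norm at most $(0.01+0.02)/0.9$, because at most $\eta n$ responses are clipped. Apply (16) to the clean data with $b_x=\infty$, first at $B_1=0$ and then at $B_1=B_0$. This shows that $|B_0|\le1$, that $B_0$ is unique, and that

$$|B_0|\lesssim\Big|n^{-1}\sum x_i\psi_K(y_i)\Big|+|s_0-1| .$$

Thus $E[|B_0|^21_\Omega]\lesssim p/n$.

By (17), it remains to bound $|G(u,v,B_0)|$ uniformly in $u$, $v$ and $Z'$. Let $r_i=y_i-B_0^\top x_i$ be the clean residuals.

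*Step 3: removing the contamination.* Restoring the $m$ changed rows alters $nG$ by at most $2mb_xb_y$ in cases A and C. In case B we have $|w_iu^\top x_i|\le2K\sqrt p$, so the change is at most $4mK\sqrt p\,b_y$. The squares of these bounds have the stated orders.

In case C we next replace $v=\pm1/s$ by $\pm1/s_0$. By Lemma 2(ii) and the Cauchy–Schwarz inequality, this changes $G$ by $O(m/n)$.

In case B we replace $w_i$ by $w^0(x_i)$. The two weights agree if $|x_i|^2<K^2p/3$, and they differ by $O(\|W_x-I\|)$ otherwise. So $G$ changes by at most

$$C\|W_x-I\|\Big(n^{-1}\sum|x_i|^21\{|x_i|^2\ge K^2p/3\}\Big)^{1/2}.$$

For large $K$, the last factor has $L^4$ norm $O(3^{-p})$. By Lemma 2(iii), the change has $L^2$ norm $O(m/n+n^{-1/2})$.

After these replacements, the equation defining $B_0$ shows that $G=-n^{-1}\sum g_{\alpha\beta}(z_i)$, with $\alpha=(u,0)$ and $\beta=(-B_0v,v)$.

*Step 4: the remainder when $d<m$.* For $\beta'=(0,v)$ we have $Eg_{\alpha\beta'}=0$ by oddness in $y$. Lemma 3 bounds the $L^2$ norm of the supremum of the remainder by

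$$Cm/n+Ce^{-L}\sqrt{d/n}\lesssim m/n.$$

*Step 5: the remainder when $d\ge m$.* There are at most $e^{2m\ell}$ sets $J$ of $2m$ rows, and $m\ell\ge\log n$. By (F1) and (8), outside a negligible event all these sets satisfy $\|X_J\|^2\le C(p+mL)$.

In cases A and B the residual matrix is $(I-P)Y$, where $P$ depends only on $X$ and $\|P\|\le2$ on $\Omega$. Conditioning on $X$, the same argument bounds the squared norm of any $2m$ rows of this matrix by $C(q+mL)$. These two constants $C$ do not depend on $K$. Let $\Omega_1$ be the part of $\Omega$ where the bounds hold.

Since $m\,b(k)^2=K^2(k+mL)$, fewer than $m$ rows have $|u^\top x_i|>b(p)$. In cases A and B, fewer than $m$ rows have $|v^\top r_i|>b(q)$. So $g_{\alpha\beta}(z_i)$ vanishes outside a set of $2m$ rows. On that set, its absolute value is at most

$$|u^\top x_i||v^\top r_i|,\qquad2K\sqrt p\,|v^\top r_i|,\qquad K|u^\top x_i|$$

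in the three cases. The Cauchy–Schwarz inequality gives the stated bounds. ∎

**Proof of Theorem 1(b).** Let $u_0,v_0$ be unit vectors. In cases A and B, orthogonal invariance gives

$$E[(u_0^\top B_0v_0)^21_\Omega]=\frac{E[\|B_0\|_F^21_\Omega]}{pq}\lesssim\frac{\min(p,q)\,d}{pqn}\lesssim\frac1n. \tag{18}$$

If $k\ge L/20$ then $k+mL\le20\Lambda_k$, and if $k<L/20$ then $mk\le\Lambda_k$. If both $p$ and $q$ are below $L/20$, then (8) gives $(p+mL)(q+mL)\lesssim n$. So Lemma 4 proves the claim in cases A and B.

In case C we have $q\le\ell/10$, so $q^23^q\lesssim(n/m)^{1/8}$. By Lemma 2(iii), outside a negligible event $\|W-I\|\le1/(10q^2)$ for all $Z'$. The density ratio of $N(0,W^{-1})$ to $N(0,I)$ is then $1+O(1/q)$ in $L^4$. Taking now $v\sim N(0,I)$, we can write (5) as

$$u_0^\top\hat Bv_0=E_v[u_0^\top\hat\beta(v)\,k(v)],\qquad E_v\big(k(v)-v^\top v_0\big)^2\lesssim1/q .$$

Extend the reference fit $B_0(v)$ homogeneously in $v$. Then

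$$(u_0^\top\hat Bv_0)^2\lesssim\big(E_v[u_0^\top B_0(v)\,v^\top v_0]\big)^2+\frac1qE_v\big(u_0^\top B_0(v)\big)^2+E_v|\hat\beta(v)-B_0(v)|^2 .$$

We take the supremum over $Z'$, and then expectations off the negligible events. By orthogonal invariance in $x$, the second term contributes $O(1/n)$. The expectation of the first term on $\Omega$ does not depend on $v_0$. Its average over an orthonormal basis of vectors $v_0$ is at most the second term, by Bessel's inequality. By Lemma 4 and $E_v|v|^2=q$, the third term contributes at most $Cqm(p+mL)/n^2\lesssim\Lambda_p\Lambda_q/n^2$. ∎

**Proof of Theorem 2(b).** On $\Omega$, every $\Sigma$ between $V/2$ and $2V$ has condition number below 10, so (2) holds. Let $S=S_{\{1,\dots,n\}}$ be computed from the clean data. We claim that, outside a negligible event, for all $Z'$ and all $u,v$ with $u^\top Vu=v^\top Vv=1$,

$$|G_z(u,v)-u^\top Sv|\le\delta+\tfrac12|u^\top Sv|,\qquad\text{where }\|\delta\|_2\lesssim(d+mL)/n. \tag{19}$$

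Restoring the changed rows costs at most $2m\,b(d)^2/n$. If $d\ge m$, the argument of Step 5 of Lemma 4, applied to all $d$ columns, bounds the remainder by $C(d+mL)/n$.

If $d<m$, apply Lemma 3 with $\beta'$ equal to the component of $v$ orthogonal to $u$. Then $Eg_{u\beta'}=0$, so

$$|Eg_{uv}|\le\tfrac12e^{-L}|u^\top v|\le\tfrac12|u^\top Sv|+e^{-L}\|S-I\|.$$

By (F1), the last term has $L^2$ norm $O(m/n)$. This proves (19).

The matrix $S$ is feasible in (6), and by (19) its value is at most $\delta$. Any minimizer $\Sigma$ therefore satisfies $|u^\top Sv|\le4\delta$ for all normalized $u,v$ with $u^\top\Sigma v=0$.

Let $\lambda_1\ge\lambda_d$ be the extreme eigenvalues of $S^{-1}\Sigma$, which lie in $[0.4,2.2]$. Let $e_1,e_d$ be corresponding $S$-orthonormal eigenvectors. The vectors $u=e_1+e_d$ and $v=\lambda_de_1-\lambda_1e_d$ have bounded norms, and satisfy $u^\top\Sigma v=0$ and $u^\top Sv=\lambda_d-\lambda_1$. Hence $\|\Sigma-\lambda S\|\lesssim\delta$ for some $\lambda\ge0.4$.

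This property is preserved by convex combinations, so it holds for the centroid. Its slope is therefore within $C\delta$ of the clean least squares slope, which satisfies (18). The MSE is thus at most $C(1/n+(d+mL)^2/n^2)$. If $d\ge L$, then $d+mL=\Lambda_d$. Otherwise $d+mL\lesssim\sqrt n$ by (8). ∎
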